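# Optimal Sentiment Detection in Ising Social Networks: Exact Bayes Error and the Most Detectable Voting Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal detection of an aggregate sentiment in an Online Social Network (OSN). Sentiments follow an Ising prior with bounded total connection strength per user, and are observed through a binary symmetric channel. Without external influence, we show that on every graph and at every temperature, the optimal detector of the majority is asymptotically accurate exactly when the majority vote is. We then find the optimal asymptotic error for deciding whether the vote count exceeds its mean, for ferromagnetic networks in two regimes: bounded susceptibility without external influence, and bounded degree with a fixed positive external influence at any temperature. In the first regime we also find the smallest error over all detectors and all balanced voting rules with vanishing influences. On vertex-transitive graphs it is asymptotically $\frac1\pi\arccos\rho$, where $\rho$ is the maximal correlation between sentiments and measurements. Majority attains this value on the subcritical complete graph. On the chain it is strictly suboptimal for every positive connection strength and noise level.

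## I. Introduction

Online social networks record the opinions of very large populations, but the software that extracts these opinions makes errors. Connected users tend to agree, so the graph of the network carries information that a detector can use to correct some of the errors.

We consider *majority sentiment detection* in the model of Tong and Negi [1]. They analyzed the detector that counts the noisy measurements. Its error stays positive on the empty and chain graphs, and has a phase transition on the complete graph. They remarked, without proof, that the transition is not caused by the choice of detector. Their sequel [2] added an external influence, and again set aside the Maximum A Posteriori (MAP) detector as too hard to analyze.

In this paper we ask what a network permits when nothing is wasted. Can a better detector move the transition? What is the error of the best detector? And is majority the aggregate that survives measurement noise best?

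For networks with bounded total strength per user, we show that *no detector moves the transition*. For ferromagnets that are subcritical, or that have bounded degree and a positive external influence, we prove a central limit theorem for the posterior and obtain *the exact asymptotic Bayes error*. For subcritical ferromagnets we then find *the smallest error of any balanced rule in which no user has appreciable influence*. The best rule depends on the graph: *it is majority on the complete graph, but not on the chain.*

For independent users, the last question is answered by the Majority Is Stablest theorem [3] and its extension to correlated product spaces [4]. For Ising models there are influence and isoperimetric inequalities [5], [6] and noise sensitivity bounds [7], but these do not give the optimal error under measurement noise. Central limit theorems for the magnetization are known under summable covariances [8], under mixing conditions [9], [10], and for high-temperature mean-field models with random fields [11]. In our problem the random field is a noisy copy of the configuration itself, the graph has no assumed geometry, and the rule may be an arbitrary low-influence function. The main step is to show that, for all such rules, the measurements act asymptotically as a linear Gaussian channel. Earlier techniques are credited where they are used.

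Section II introduces the model. Section III states and proves the general results. Section IV applies them to the chain and complete graphs, and Section V concludes.

## II. System Model

Let $X\in\{-1,1\}^n$ be the sentiments of $n$ users, with $n$ odd, and let $S=\sum_iX_i$. The measurement $Y$ is obtained by flipping each $X_i$ independently with a fixed probability $p\in(0,\frac12)$. Put
$$\kappa=1-2p,\qquad \lambda=\operatorname{artanh}\kappa,\qquad \alpha=\frac{\kappa^2}{1-\kappa^2}.$$
The majority vote detector has error $P_e^{(n)}=\mathbb P(S\sum_iY_i<0)$. A *rule* is a function $f:\{-1,1\}^n\to\{-1,1\}$, and its Bayes error is
$$P_{\rm opt}(f)=\min_g\mathbb P\big(f(X)\ne g(Y)\big)=\tfrac12-\tfrac12\,\mathbb E\big|\mathbb E[f(X)\mid Y]\big|.\tag{1}$$

Let $D_i\phi$ be half the difference between the values of $\phi$ at $x_i=1$ and $x_i=-1$, and let
$$\operatorname{Inf}(\phi)=\max_i\mathbb E\,(D_i\phi(X))^2 .$$
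For a rule, this is the largest probability that a given user is pivotal.

We write $Tg=\mathbb E[g(Y)\mid X]$ and $T^*\phi=\mathbb E[\phi(X)\mid Y]$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the $L^2$ norm is $\|\cdot\|_2$. Constants never depend on $n$.

### A. I.I.D. Case

If two centered jointly Gaussian variables have correlation $\rho$, their signs differ with probability $\frac1\pi\arccos\rho$ (Sheppard's formula). For independent uniform sentiments, the limit $\frac2\pi\arcsin\sqrt p$ found in [1] is this probability at $\rho=\kappa$. By [3], [4], no balanced rule with vanishing influences does better. The restriction on influences is needed, since the rule $f=X_1$ has error $p$.

### B. Network Model

Let $J$ be symmetric with zero diagonal. We assume throughout that $\sum_j|J_{ij}|\le B$ for all $i$, where $B$ is an arbitrary fixed constant. For $h\in\mathbb R^n$ let
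$$\mu_h(x)\propto\exp\big(\tfrac12x^{\mathsf T}Jx+h\cdot x\big),\qquad m(h)=\mathbb E_hX .$$
The prior is $\mu_{b\mathbf 1}$, where $b\ge0$ is the external influence. The posterior is then $\mu_{b\mathbf 1+\lambda Y}$. We consider sequences of networks in two regimes.

* **(A) Subcritical.** $J\ge0$ entrywise, $b=0$, and the susceptibility $\|\mathbb E XX^{\mathsf T}\|$ is at most a constant $\chi$. Degrees may be unbounded.
* **(B) External influence.** $J\ge0$ entrywise, $b>0$ is fixed, and degrees are bounded. The temperature is arbitrary.

For example, (A) includes tori of every dimension at every temperature above the critical one [12]. A network is *transitive* if the permutations preserving $J$ act transitively on the users.

We use the following facts about models with $J\ge0$. They also apply to the pair $(X,Y)$, which is such a model on $2n$ spins.

* *FKG* [13]. Increasing functions are positively correlated, also after conditioning on some spins. Their conditional expectations given those spins are increasing.
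* *Griffiths and GHS* [13], [14]. For $h\ge0$, the moments $\mathbb E_hX_i$ and $\mathbb E_hX_iX_j$ increase with $J$ and $h$, and $\mathbb E_hX_i$ is concave along nonnegative directions of $h$.
* *Ding, Song and Sun* [15, Corollary 1.3]. For every $h\in\mathbb R^n$,
$$0\le\operatorname{Cov}_h(X_i,X_j)\le\mathbb E_0X_iX_j.\tag{2}$$

## III. Error Probability under Network Model

Theorem 1 compares the optimal detector with the majority vote. Theorem 2 gives the exact Bayes error, and Theorem 3 optimizes over the rule as well.

**Theorem 1.** *Let $b=0$. There is $C=C(B,p)$ such that for every odd $n$ and every $J$ with absolute row sums at most $B$,*
$$\big(P_e^{(n)}/16\big)^{C}\le P_{\rm opt}(\operatorname{sign}S)\le P_e^{(n)} .$$
*In particular, one error tends to zero, or does so exponentially fast, if and only if the other does.*

*Proof.* The upper bound is trivial. For the lower bound, let $\Lambda=(J+BI)^{1/2}$ and give the detector the extra observation $Z=\Lambda X+G$, with $G$ an independent standard Gaussian vector. Given $(Y,Z)$, the spins are independent, with fields $\lambda Y+\Lambda^2X+\Lambda G$.

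Put $\hat S=\mathbb E[S\mid Y,Z]$, $\epsilon=P_e^{(n)}$ and $u^2=2\log(16/\epsilon)$. An error of the majority vote forces $\kappa|S|\le|\sum_iY_i-\kappa S|$. By Hoeffding's inequality, each of $|\sum_iY_i-\kappa S|$ and $|S-\hat S|$ exceeds $u\sqrt n$ with probability at most $\epsilon/8$.

Let $K$ be a large constant and suppose first that $u\le\sqrt n/K$. Then $\mathbb P(|G|^2>10n)\le e^{-n}\le\epsilon/16$. So with probability at least $\epsilon/2$,
$$|\hat S|\le(1+1/\kappa)u\sqrt n\quad\text{and}\quad|G|^2\le10n .$$
On this event, at least half of the fields are bounded by a constant. Hence $\log\mathbb E[e^{s(S-\hat S)}\mid Y,Z]$ is at least $cns^2$ for $|s|\le1$. It is at most $ns^2/2$ for all $s$.

Apply the Paley–Zygmund inequality to $e^{\pm s(S-\hat S)}$ with $s=Ku/\sqrt n$. Each of the events $\pm(S-\hat S)\ge cns-(\log2)/s$ has conditional probability at least $\frac14e^{-2K^2u^2}$. For $K$ large, these events force opposite signs of $S$. Thus $P_{\rm opt}\ge\frac\epsilon8(\epsilon/16)^{4K^2}$.

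If $u>\sqrt n/K$, we use that every configuration has probability at least $e^{-C'n}$ given $Y$. This gives $P_{\rm opt}\ge e^{-C'K^2u^2}$, again a fixed power of $\epsilon/16$. ∎

Some bound on the total strength is necessary. For two disjoint cliques of sizes $(n\pm1)/2$ with unit couplings, the Bayes error tends to $0$ while $P_e^{(n)}\to\frac14$.

For centered statistics $\phi=\phi_n$, write $\psi=\mathbb E[\phi\mid Y]$ and $v=\mathbb E\operatorname{Var}(\phi\mid Y)$. We say that $\phi$ has a *Gaussian posterior* if $\|\phi\|_2$ is bounded and, for every real $t$,
$$\mathbb Ee^{\mathrm it\phi}-e^{-t^2\|\phi\|_2^2/2}\to0,\qquad \mathbb E\Big|\mathbb E[e^{\mathrm it\phi}\mid Y]-e^{\mathrm it\psi-t^2v/2}\Big|\to0.\tag{3}$$
Note that $v$ does not depend on $Y$. A perturbation of $\phi$ by $\epsilon$ in $L^2$ changes both expressions by $O_t(\epsilon)$.

**Theorem 2.** *Assume (A) or (B). Let $\phi=(S-\mathbb ES)/\sqrt n$ and $\rho_n^{\rm maj}=\|\psi\|_2/\|\phi\|_2$.*

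*(a) The statistic $\phi$ has a Gaussian posterior, $\rho^{\rm maj}_n$ stays away from $0$ and $1$, and*
$$P_{\rm opt}(\operatorname{sign}\phi)=\tfrac1\pi\arccos\rho_n^{\rm maj}+o(1).$$
*The detector $\operatorname{sign}\psi$ attains this error.*

*(b) Under (B), let $\mathcal N_i$ be the ball of radius $R$ around user $i$, and let*
$$\psi^R=n^{-1/2}\sum_i\big(\mathbb E[X_i\mid Y_{\mathcal N_i}]-\mathbb EX_i\big).$$
*Then $\sup_n\|\psi-\psi^R\|_2\to0$ as $R\to\infty$.*

Under (A), $\operatorname{sign}\phi$ is the majority. Under (B), it is the supermajority at the expected level, where [2] found a nonvanishing error in several examples. By (b), a sum of local estimates then comes arbitrarily close to the Bayes error.

To optimize over rules, define
$$P_*=\lim_{\tau\downarrow0}\liminf_{n\to\infty}\ \inf\{P_{\rm opt}(f):|\mathbb Ef|\le\tau,\ \operatorname{Inf}(f)\le\tau\},$$
$$\rho_*=\lim_{\tau\downarrow0}\limsup_{n\to\infty}\ \sup\{\|T^*\phi\|_2:\mathbb E\phi=0,\ \|\phi\|_2\le1,\ \operatorname{Inf}(\phi)\le\tau\}.$$
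Without the influence constraint, the last supremum is the *maximal correlation* $\rho_n$ of $X$ and $Y$.

**Theorem 3.** *Assume (A).*

*(a) We have $0<\rho_*<1$ and $P_*=\frac1\pi\arccos\rho_*$.*

*(b) If the networks are transitive, $\rho_n$ is attained by an odd increasing function $\phi_n$ that is invariant under the symmetries of the network. The rule $f_n=\operatorname{sign}\phi_n$, with ties broken by majority, is balanced and satisfies*
$$\operatorname{Inf}(f_n)\to0,\qquad P_{\rm opt}(f_n)=\tfrac1\pi\arccos\rho_n+o(1).$$
*Every sequence of rules whose means and influences tend to zero has Bayes error at least $\frac1\pi\arccos\rho_n-o(1)$.*

Both theorems use the following consequence of (3).

**Lemma 1.** *Suppose $\phi$ has a Gaussian posterior, with $v$ and $\|\psi\|_2$ bounded away from zero. Then $P_{\rm opt}(\operatorname{sign}\phi)=\frac1\pi\arccos(\|\psi\|_2/\|\phi\|_2)+o(1)$, however ties are broken, and $\operatorname{sign}\psi$ attains this error.*

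*Proof.* By Esseen's smoothing inequality, the Kolmogorov distance between $N(0,v)$ and the law of $\phi-\psi$ given $Y$ tends to zero in mean. So both errors equal $\mathbb E\,Q(|\psi|/\sqrt v)+o(1)$, where $Q$ is the standard normal tail. Averaging the second relation in (3) and comparing with the first shows that $\psi$ is asymptotically $N(0,\|\psi\|_2^2)$. Sheppard's formula finishes the proof. ∎

The lower bounds in Lemma 1 hold for $\phi=(S-\mathbb ES)/\sqrt n$ in both regimes. Indeed, FKG gives $\|\phi\|_2^2\ge v\ge\operatorname{sech}^2(B+b+\lambda)$, and $\rho_n^{\rm maj}$ is at least
$$\rho_n^{\rm vote}:=\operatorname{Corr}\Big(S,\sum_iY_i\Big)=\Big(\frac{\alpha\|\phi\|_2^2}{1+\alpha\|\phi\|_2^2}\Big)^{1/2}.\tag{4}$$
So for Theorem 2(a) it remains to prove that $\phi$ has a Gaussian posterior.

### A. Networks with External Influence

Under (B), the posterior may be a low-temperature model with fields of both signs. We control its covariances only on average over $Y$, using two consequences of FKG.

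First, let $f,g$ be increasing and let $\mathcal F$ be generated by some of the spins of $(X,Y)$. Both terms in the law of total covariance are nonnegative, so
$$\mathbb E\operatorname{Cov}(f,g\mid\mathcal F)\ \text{ and }\ \operatorname{Cov}(\mathbb E[f\mid\mathcal F],g)\ \text{ lie in }[0,\operatorname{Cov}(f,g)].\tag{5}$$
Second, we have Newman's inequality [8]:
$$|\operatorname{Cov}(f,g)|\le\operatorname{Cov}(\tilde f,\tilde g)\quad\text{if }\tilde f\pm f\text{ and }\tilde g\pm g\text{ are increasing}.\tag{6}$$

The next lemma is a form of the classical decay of correlations in a field [16].

**Lemma 2.** *Under (B), $\sum_j\operatorname{Cov}(X_i,X_j)\le1/b$ and*
$$\sum_{j\notin\mathcal N_i}\operatorname{Cov}(X_i,X_j)\le a_R:=b^{-1}(1+b/B)^{-R}.$$

*Proof.* The first bound follows from concavity of $\mathbb EX_i$ in $b$. Let $m_R^0$ and $m_R^+$ be the means of $X_i$ when the spins outside $\mathcal N_i$ are deleted or fixed to $+1$, respectively. Put $u_R=m_R^+-m_R^0\le1$.

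Let $d$ be the derivative of $m^0_R$ under a common increase of the fields at distance exactly $R\ge1$ from $i$. Fixing the outside spins raises these fields by at most $B$, so GHS gives $u_R\le Bd$. Lowering these fields to zero gives $bd\le m_R^0-m_{R-1}^0\le u_{R-1}-u_R$, by GHS and Griffiths. Hence $u_R\le(1+b/B)^{-R}$.

Finally, lower the fields outside $\mathcal N_i$ to zero in the full model. The same inequalities give $b\sum_{j\notin\mathcal N_i}\operatorname{Cov}(X_i,X_j)\le u_R$. ∎

*Proof of Theorem 2 under (B).* We combine Bolthausen's expansion [9] with (6). Fix any field $h$, and put
$$\bar X=X-m(h),\qquad U=n^{-1/2}\sum_j\bar X_j,\qquad U_j=n^{-1/2}\sum_{k\in\mathcal N_j}\bar X_k,$$
$$\sigma^2=\mathbb E_hU^2,\qquad \tau=\frac1n\sum_j\sum_{k\notin\mathcal N_j}\operatorname{Cov}_h(X_j,X_k),\qquad \Gamma=n^{-1/2}\sum_j\bar X_jU_j .$$
Let $\vartheta(t)=\mathbb E_he^{\mathrm itU}$. In $\vartheta'(t)=\mathrm in^{-1/2}\sum_j\mathbb E_h\bar X_je^{\mathrm itU}$, substitute
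$$e^{\mathrm itU}=e^{\mathrm it(U-U_j)}+\mathrm itU_je^{\mathrm itU}+O(t^2U_j^2).$$
The first term contributes at most $2|t|\tau$ in absolute value, by (6). The second contributes $-t\,\mathbb E_h\Gamma e^{\mathrm itU}$, and the third $O_R(t^2/\sqrt n)$.

We have $\mathbb E_h\Gamma=\sigma^2-\tau$. Since $|D_k\Gamma|\le C_R/n$, (6) gives $\operatorname{Var}_h\Gamma\le C_R^2\sigma^2/n$. Integrating the resulting bound on $\vartheta'+t\sigma^2\vartheta$ yields
$$\big|\vartheta(t)-e^{-t^2\sigma^2/2}\big|\le C_t\,\tau+C_{t,R}(1+\sigma)/\sqrt n .\tag{7}$$

Apply (7) to the prior and to the posterior. By (5) and Lemma 2, $\mathbb E\tau\le a_R$ and $\mathbb E\sigma^2\le1/b$ in both cases. Letting $n\to\infty$ and then $R\to\infty$ proves (3), with $\operatorname{Var}(\phi\mid Y)$ in place of $v$.

Next we show that this variance concentrates. It is within $a_R$ in $L^1$ of
$$V_R=\frac1n\sum_j\sum_{k\in\mathcal N_j}\operatorname{Cov}(X_j,X_k\mid Y).$$
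Put $\eta_j=(1+X_j)/2$ and $q_j=\mathbb E[\eta_j\mid Y]$. Each summand is $4(\mathbb E[\eta_j\eta_k\mid Y]-q_jq_k)$. Both terms of this difference are increasing in $Y$, and so is $q_j+q_k$ minus either term. By (6), $\operatorname{Var}V_R\le C_R\operatorname{Var}(S)/n^2\to0$. This proves (a).

For (b), let $e_i=\mathbb E[X_i\mid Y]-\mathbb E[X_i\mid Y_{\mathcal N_i}]$. Expand $\mathbb Ee_ie_j$ into four covariances and apply (5) twice to each. This gives $|\mathbb Ee_ie_j|\le2\operatorname{Cov}(X_i,X_j)$. Also, by (6) and (5),
$$\mathbb Ee_i^2=\mathbb E\operatorname{Cov}\big(\mathbb E[X_i\mid Y],X_i\mid Y_{\mathcal N_i}\big)\le\sum_{j\notin\mathcal N_i}\operatorname{Cov}(Y_j,X_i)\le a_R .$$
Splitting the pairs $(i,j)$ at distance $R'$ gives $\|\psi-\psi^R\|_2^2\le C_{R'}a_R+2a_{R'}$. Let $R\to\infty$ and then $R'\to\infty$. ∎

### B. Gaussian Coordinates for Subcritical Networks

Assume (A) for the rest of this section. By (2), $\|\operatorname{Cov}_hX\|\le\chi$ for all $h$. We will write a noisy copy of $X$ as a smooth image of a Gaussian vector, under the prior and under every posterior.

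Let $E_i$ be conditional expectation under $\mu_h$ given all spins but $X_i$, and let $t_i=E_ix_i=\tanh(h_i+(Jx)_i)$. The Glauber semigroup $P_s$ has generator $\sum_i(E_i-I)$ and Dirichlet form
$$\mathcal E_h(f,g)=\sum_i\mathbb E_h\big[(1-t_i^2)D_if\,D_ig\big].$$
The next lemma follows the arguments of [17], [18].

**Lemma 3.** *With $\gamma=e^{-2B\chi}$, we have $\gamma\operatorname{Var}_hf\le\mathcal E_h(f,f)$ for all $h$ and $f$.*

*Proof.* Let $X\sim\mu_h$, and observe $Z_s$, the sum of $s\Lambda X$ and a Brownian motion, for $0\le s\le1$. Here $\Lambda=(J+BI)^{1/2}$ as before. The posterior at time $s$ has couplings $(1-s)J$. By (2) and Griffiths, its covariance matrix has norm at most $\chi$. The filtering equation gives
$$\frac d{ds}\mathbb E\operatorname{Var}(f\mid Z_s)=-\mathbb E|\Lambda\operatorname{Cov}(X,f\mid Z_s)|^2\ge-2B\chi\,\mathbb E\operatorname{Var}(f\mid Z_s).$$
At $s=1$ the posterior is a product measure, so $\mathbb E\operatorname{Var}(f\mid Z_1)\le\sum_i\mathbb E\operatorname{Var}(f\mid X_{-i},Z_1)\le\mathcal E_h(f,f)$. ∎

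**Lemma 4.** *For each $\epsilon>0$ there are a constant $K$ and a nonnegative matrix $M$ with row sums at most $K$ such that, for all $h$, $f$, $i$ and $a\in\mathbb R^n$,*
$$|\operatorname{Cov}_h(X_i,f)|\le\sum_jM_{ij}\mathbb E_h|D_jf|+\epsilon(\operatorname{Var}_hf)^{1/2},\tag{8}$$
$$\|\nabla^2(a\cdot m)(h)\|\le K\|a\|_\infty+\epsilon|a|.\tag{9}$$

*Proof.* We first bound the spread of dependence, as in [19, Ch. I]. Let $\delta_j(f)=\sup|D_jf|$ and $\delta_{jk}(f)=\sup|D_jD_kf|$. Since $|\tanh'|\le1$ and $|\tanh''|=|(\tanh^2)'|\le1$,
$$\delta_j(t_i)\le J_{ij},\qquad\delta_j(t_i^2)\le J_{ij},\qquad\delta_{jk}(t_i)\le J_{ij}J_{ik}.$$
The product rule is $D_j(fg)=\bar gD_jf+\bar fD_jg$, where the bar is the uniform average over $x_j$. Applied to $E_if=\sum_{z=\pm1}\frac{1+zt_i}2f|_{x_i=z}$, it gives
$$\delta_j(E_if)\le\delta_j(f)+J_{ij}\delta_i(f),$$
$$\delta_{jk}(E_if)\le\delta_{jk}(f)+J_{ij}\delta_{ik}(f)+J_{ik}\delta_{ij}(f)+J_{ij}J_{ik}\delta_i(f).$$
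The operator $P_s$ is a limit of powers of the convex combination $(1-n\eta)I+\eta\sum_iE_i$, as $\eta\downarrow0$. Iterating the two bounds shows that $u_s=P_s(a\cdot x)$ satisfies
$$\delta_j(u_s)\le\sum_i(e^{sJ})_{ji}|a_i|,\qquad\sum_k\delta_{jk}(u_s)\le Be^{2Bs}\|a\|_\infty.\tag{10}$$
By Lemma 3, for every $s_0$,
$$\Big|\operatorname{Cov}_h(a\cdot X,f)-\int_0^{s_0}\mathcal E_h(u_s,f)\,ds\Big|\le e^{-\gamma s_0}|a|(\chi\operatorname{Var}_hf)^{1/2}.\tag{11}$$
Taking $a$ to be a coordinate vector, $s_0$ large and $M=\int_0^{s_0}e^{sJ}ds$ proves (8).

For (9), let $|w|=1$ and $\ell=w\cdot(X-m(h))$. Then $w^{\mathsf T}\nabla^2(a\cdot m)w=\operatorname{Cov}_h(a\cdot X,\ell^2)$. Since $D_i(\ell^2)=2w_i(\ell-w_ix_i)$, Lemma 3 bounds $\operatorname{Var}_h(\ell^2)$ by a constant. Moreover,
$$|\mathcal E_h(u_s,\ell^2)|\le2|\operatorname{Cov}_h(\ell,\Gamma)|+2e^{Bs}\|a\|_\infty,\qquad\Gamma=\sum_iw_i(1-t_i^2)D_iu_s .$$
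We have $|D_j\Gamma|\le\sum_i|w_i|\big(\delta_{ij}(u_s)+J_{ij}\delta_i(u_s)\big)$. By (10), the matrix in parentheses has row and column sums at most $2Be^{2Bs}\|a\|_\infty$, and so has at most this operator norm. Lemma 3 gives $\operatorname{Var}_h\Gamma\le Ce^{4Bs}\|a\|_\infty^2$. Now (9) follows from (11) with $f=\ell^2$. ∎

Consider a family of matrices $A(z)$, one family for each $n$. Call it *local* if the operator norms are uniformly bounded and, for each $\epsilon>0$,
$$|(A(z)a)_i|\le\sum_jM_{ij}|a_j|+\epsilon|a|\quad\text{for all }z,a,i,$$
where $M\ge0$ does not depend on $z$ and has row sums at most a constant $K_\epsilon$.

Call a sequence of smooth maps $\Phi$ *tame* if the transposed Jacobians are local and, for each $\epsilon>0$, $\|\nabla^2(a\cdot\Phi)\|\le K_\epsilon\|a\|_\infty+\epsilon|a|$ everywhere. Lemma 4 shows that $m$ is tame.

Products of local families are local: use the matrix $MM'$, and choose $\epsilon'$ after $K_\epsilon$. Sums, averages and uniform limits in operator norm are also local. The chain rule
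$$\nabla^2(F\circ\Phi)=D\Phi^{\mathsf T}(\nabla^2F)D\Phi+\nabla^2(a\cdot\Phi)\big|_{a=\nabla F}\tag{12}$$
then shows that compositions of tame maps are tame.

**Lemma 5.** *Fix $r>0$. There are diffeomorphisms $\Psi_h$ of $\mathbb R^n$ that send the standard Gaussian law to the law of $G+rX$, where $X\sim\mu_h$ and $G$ is an independent standard Gaussian vector. The maps $(\zeta,h)\mapsto\Psi_h(\zeta)$ and $\Psi_0^{-1}$ are tame.*

*Proof.* We use the heat-flow transport of Kim and Milman [20]. Given $G+sX=w$, the mean of $X$ is $m(h+sw)$. So the laws of $G+sX$ solve the continuity equation for the bounded Lipschitz field $\dot w=m(h+sw)$. Let $\Psi_h$ be its flow from $s=0$ to $s=r$.

Adjoin the equation $\dot h=0$. The resulting vector fields $V_s$ on $\mathbb R^{2n}$ are tame, uniformly in $s\le r$. Let $\Phi$ be their flow to time $r$, and let $A_{s,s'}$ be the Jacobian of the flow from time $s$ to time $s'$ along a trajectory.

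The $k$th term of the Picard series for $A_{s,s'}$ is an integral of products of $k$ Jacobians of the fields, and has norm at most $C^k/k!$. Hence $A_{s,s'}^{\mathsf T}$ is local. Differentiating the flow equation twice gives
$$\nabla^2(a\cdot\Phi)=\int_0^rA_{0,s}^{\mathsf T}\,\nabla^2(a'\cdot V_s)\big|_{a'=A_{s,r}^{\mathsf T}a}\,A_{0,s}\,ds,$$
which yields the Hessian bound. The backward flow is treated in the same way. ∎

### C. Regular Statistics and Low-Influence Rules

Let $W=G+rX$, with $G$ independent of $(X,Y)$. Then $\xi=\Psi_0^{-1}(W)$ is a standard Gaussian vector. Consider smooth functions $F=F_n(\xi)$ that grow at most polynomially, together with their first two derivatives. Call the sequence *regular* if $\mathbb EF=0$ and
$$\mathbb E|\nabla F|^4=O(1),\qquad\mathbb E\|\nabla F\|_\infty^4\to0,\qquad\mathbb E\|\nabla^2F\|^4\to0.\tag{13}$$
Regular sequences form a linear space. They have bounded fourth moments, by the Gaussian Poincaré inequality.

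We use Chatterjee's second-order Poincaré inequality [21, Theorem 2.2]. Let $F$ be a smooth function of a standard Gaussian vector, with variance $\sigma^2$ and finite fourth moment, and let $\eta^4=\mathbb E|\nabla F|^4\,\mathbb E\|\nabla^2F\|^4$. Then $F$ is within $2\sqrt5\,\eta/\sigma^2$ in total variation of the normal law with the same mean and variance. Consequently
$$\big|\mathbb Ee^{\mathrm it(F-\mathbb EF)}-e^{-t^2\sigma^2/2}\big|\le\min\{4\sqrt5\,\eta/\sigma^2,\ t^2\sigma^2\}\le3|t|\sqrt\eta.\tag{14}$$

**Lemma 6.** *A regular $F$ has a Gaussian posterior, and $\operatorname{Inf}(\mathbb E[F\mid X])\to0$.*

*Proof.* The first relation in (3) follows from (14). For the second, let $\zeta=\Psi_{\lambda Y}^{-1}(W)$. Given $Y$, this vector is standard Gaussian, so it is independent of $Y$. Put
$$\tilde F(\zeta,h)=F\big(\Psi_0^{-1}\Psi_h(\zeta)\big),\qquad\text{so that}\qquad F(\xi)=\tilde F(\zeta,\lambda Y).$$
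By Lemma 5 and (12), the derivatives of $\tilde F$ in all $2n$ variables satisfy (13) at the random point $(\zeta,\lambda Y)$.

Let $e(h)$ and $V(h)$ be the mean and variance of $\tilde F(\zeta,h)$ over $\zeta$. Applying (14) given $Y$ proves the second relation with $V(\lambda Y)$ in place of $v$. It remains to show that $V(\lambda Y)$ concentrates.

For $|a|=1$ we have $a\cdot\nabla V=2\operatorname{Cov}_\zeta(\tilde F,a\cdot\nabla_h\tilde F)$. The Gaussian Poincaré inequality and Jensen's inequality give
$$|\nabla V|^2\le4\,\mathbb E_\zeta|\nabla\tilde F|^2\;\mathbb E_\zeta\|\nabla^2\tilde F\|^2,\qquad\sum_i(\partial_ie)^4\le\mathbb E_\zeta\big[|\nabla\tilde F|^2\|\nabla\tilde F\|_\infty^2\big].$$
At $h=\lambda Y$, both right sides tend to zero in mean.

We now pass from derivatives to flips of $Y_i$. For any function $f$ of $X$, adding $\beta$ to $h_i$ changes $\mathbb E_hf$ by exactly $c\,\partial_i\mathbb E_hf$, where $c=\tanh\beta/(1+m_i(h)\tanh\beta)$. After integrating out $G$, both $e$ and $V+e^2$ have the form $\mathbb E_hf$. So $V$ changes by $c\,\partial_iV-c^2(\partial_ie)^2$. For $\beta=\pm2\lambda$ the factor $c$ is bounded. Thus $g(y)=V(\lambda y)$ satisfies $\sum_i\mathbb E(D_ig(Y))^2\to0$.

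The Efron–Stein inequality given $X$, the identity $D_iTg=\kappa TD_ig$, and Lemma 3 now give
$$\operatorname{Var}g(Y)\le(1+1/\gamma)\sum_i\mathbb E(D_ig(Y))^2\to0 .$$

For the influence bound, let $H=F\circ\Psi_0^{-1}$. Then $D_i\mathbb E[F\mid X=x]$ is the average over $s\in[-1,1]$ of $r\,\mathbb E\,\partial_iH(G+rx|_{x_i=s})$. The density of $G_i+rs$ is at most $C_{r,B}$ times the density of $W_i$ given $X_{-i}$. Hence
$$\mathbb E\big(D_i\mathbb E[F\mid X]\big)^2\le C\,\mathbb E\|\nabla H(W)\|_\infty^2\to0.\qquad∎$$

*Proof of Theorem 2 under (A).* Let $a=\mathbf 1/\sqrt n$. By Lemma 5, $F=a\cdot W/r=a\cdot\Psi_0(\xi)/r$ is regular, and $\|F-\phi\|_2=1/r$. Apply Lemma 6 and let $r\to\infty$. ∎

For Theorem 3 we must show that regular statistics describe every low-influence rule. The next lemma is a version of the decomposition of De and Servedio [22] that also preserves small influences. The Hessian estimate in its proof is from [23].

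**Lemma 7.** *Suppose $u=u_n(\xi)$ satisfies $\mathbb Eu^2+\mathbb E|\nabla u|^2=O(1)$ and $\max_i\mathbb E(\partial_iu)^2\to0$. For each $\epsilon>0$, every subsequence has a further subsequence along which*
$$\|u-\Theta(F)\|_2\le\epsilon,$$
*where $F=(F^1,\dots,F^k)$ is a fixed number of regular sequences and $\Theta\in C_c^\infty(\mathbb R^k)$ is fixed. If $|u|\le1$, we may take $|\Theta|\le1$.*

*Proof.* Take all limits along a free ultrafilter on the given subsequence. The conclusion involves only finitely many numerical limits, so it then holds along an ordinary subsequence.

Let $\mathcal A$ be the closed linear space of sequences that can be approximated in $L^2$ by bounded continuous functions of finitely many regular sequences. By truncation, $\mathcal A$ contains regular sequences and bounded constants. It also contains the product of any two members that are polynomials of bounded degree and norm, since all their moments are bounded. It suffices to prove $u\in\mathcal A$, because clipping, cutting off and mollifying then give $\Theta$.

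Write the Hermite expansion as $u=\sum_dI_d(A_d)$, with $A_d$ a symmetric tensor of order $d$ and $\|I_d(A)\|_2^2=d!\,|A|^2$. The terms above degree $d$ have total squared norm at most $\mathbb E|\nabla u|^2/d$.

Call a bounded sequence of symmetric tensors *diffuse* if $\max_i|A(i,\cdot)|\to0$. By hypothesis each $A_d$ with $d\ge1$ is diffuse. We prove by induction on $d$ that $I_d(A)\in\mathcal A$ for every diffuse $A$. For $d=1$, $I_1(A)$ is regular.

Let $d\ge2$. Modulo null sequences, the diffuse sequences of order $d$ form a Hilbert space with inner product $\lim\langle\cdot,\cdot\rangle$, namely a closed subspace of the ultraproduct. Consider the closed span of the symmetrized products $A^{(1)}\otimes A^{(2)}$ of diffuse tensors of positive orders. Write $A=A'+A''$, with $A'$ in this span and $A''$ orthogonal to it.

By the Hermite product formula, $I_d$ of such a product equals $I_j(A^{(1)})I_{d-j}(A^{(2)})$ minus terms of lower degree. The kernels of these terms are symmetrized contractions of the two factors, so they are diffuse or are bounded scalars. By induction, $I_d(A')\in\mathcal A$.

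Next view $A''$ as an $n^j\times n^{d-j}$ matrix, for $1\le j<d$. Let $\sigma$ be its top singular value, with unit singular vectors $A^{(1)},A^{(2)}$. If $\lim\sigma>0$, then $A^{(1)}=A''A^{(2)}/\sigma$ is symmetric and diffuse, and likewise $A^{(2)}$. But $\langle A'',A^{(1)}\otimes A^{(2)}\rangle=\sigma$, which contradicts orthogonality. So $\sigma\to0$, and the contraction over $j$ indices satisfies $|A''\otimes_jA''|\le\sigma|A''|\to0$.

Let $F=I_d(A'')$. The product formula, applied to the entries of $(\nabla^2F)^2$, gives
$$\mathbb E\|\nabla^2F\|^4\le\sum_{i,l}\mathbb E\big[((\nabla^2F)^2)_{il}^2\big]\le C_d\sum_{j=1}^{d-1}|A''\otimes_jA''|^2\to0 .$$
Gaussian hypercontractivity gives $\mathbb E|\nabla F|^4=O(1)$ and $\mathbb E\|\nabla F\|_\infty^4\le C_d\sum_i(\mathbb E(\partial_iF)^2)^2\to0$. So $F$ is regular. ∎

**Lemma 8.** *We have $\rho_n^2\le\alpha/(\alpha+\gamma)$. Moreover, let $\|\phi\|_2\le1$ and $u(\xi)=\mathbb E[\phi(X)\mid W]$. Then*
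$$\|\mathbb E[\phi-u\mid Y]\|_2\le r^{-1}\sqrt{\alpha/\gamma}.$$
*If $\operatorname{Inf}(\phi)\to0$, then $u$ satisfies the hypotheses of Lemma 7.*

*Proof.* Given $X$, the variables $(Y_i-\kappa X_i)/\sqrt{1-\kappa^2}$ are orthonormal. Bessel's inequality and $D_iTg=\kappa TD_ig$ give
$$\sum_i(D_iTg)^2\le\alpha\operatorname{Var}(g\mid X).\tag{15}$$
By Lemma 3, $\gamma\operatorname{Var}Tg\le\alpha(\operatorname{Var}g-\operatorname{Var}Tg)$. This proves the bound on $\rho_n$.

Let $\|g\|_2\le1$. Since $Y$ and $W$ are independent given $X$, we have $\mathbb E[(\phi-u)g(Y)]=\mathbb E\operatorname{Cov}(\phi,Tg\mid W)$. Apply Lemma 3 to the posterior $\mu_{rW}$, and bound the conditional variance of $X_i$ by the error of the estimate $W_i/r$. With (15), this gives
$$\gamma\,\mathbb E\operatorname{Var}(Tg\mid W)\le\sum_i\mathbb E\big[(G_i/r)^2(D_iTg)^2\big]\le\alpha/r^2 .$$
The second claim follows by Cauchy–Schwarz.

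Finally, $\nabla u=D\Psi_0^{\mathsf T}a$ with $a=r\operatorname{Cov}(X,\phi\mid W)$, and $\mathbb E|a|^2\le r^2\chi$. By (8) and Minkowski's inequality, $\|a_j\|_2\le r(K_\epsilon\operatorname{Inf}(\phi)^{1/2}+\epsilon)$ for every $\epsilon$. So $\max_j\|a_j\|_2\to0$. Locality of $D\Psi_0^{\mathsf T}$ gives $\max_i\|\partial_iu\|_2\to0$ in the same way. ∎

*Proof of Theorem 3.* By (4) and Lemma 8, $0<\rho_*<1$.

**Reduction to a Gaussian channel.** Suppose $\|\phi\|_2\le1$ and $\operatorname{Inf}(\phi)\to0$ along a subsequence. Fix $\epsilon>0$ and take $r$ large. By Lemmas 7 and 8, along a further subsequence,
$$\|u-\Theta(F)\|_2\le\epsilon,\qquad\big\|\mathbb E[\phi\mid Y]-\mathbb E[\Theta(F)\mid Y]\big\|_2\le2\epsilon.\tag{16}$$
We may assume that the covariance matrices of $\mathbb E[F\mid Y]$ and $F-\mathbb E[F\mid Y]$ converge. Let $U$ and $N$ be independent centered Gaussian vectors with these limiting covariances, and put $Z=U+N$.

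Lemma 6, applied to linear combinations, shows that $F\to Z$ and $\mathbb E[F\mid Y]\to U$ in law. With $\bar\Theta(z)=\mathbb E\Theta(z+N)$, Fourier inversion and (3) give $\mathbb E[\Theta(F)\mid Y]-\bar\Theta(\mathbb E[F\mid Y])\to0$ in mean. Therefore
$$\mathbb E[\Theta(F)\mid Y]\to\mathbb E[\Theta(Z)\mid U]\quad\text{in law}.\tag{17}$$

For a fixed vector $c$, the function $\mathbb E[c\cdot F\mid X]$ has vanishing influences by Lemma 6. Its norm is at most $\|c\cdot F\|_2$, and its image under $T^*$ is $\mathbb E[c\cdot F\mid Y]$. The definition of $\rho_*$ thus gives $\operatorname{Cov}U\preceq\rho_*^2\operatorname{Cov}Z$.

After a linear change of coordinates that drops degenerate directions, $Z$ is standard and the pairs $(Z_j,U_j)$ are independent, with correlations at most $\rho_*$.

**Lower bound.** Let $Z'$ be a $\rho_*$-correlated copy of $Z$. Borell's theorem [24] states that among $[-1,1]$-valued functions with given means, $\mathbb E\,\Theta(Z)g(Z')$ is maximized by the $\pm1$ indicators of parallel half-spaces. The vector $U$ can be generated from $Z'$ and independent noise. So for $|\Theta|\le1$,
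$$\mathbb E\big|\mathbb E[\Theta(Z)\mid U]\big|\le1-\tfrac2\pi\arccos\rho_*+|\mathbb E\Theta(Z)| .$$
Take $\phi$ to be a sequence of rules with vanishing means and influences whose errors tend to $P_*$. Then $|\mathbb E\Theta(Z)|\le\epsilon$. By (1), (16) and (17), $P_*\ge\frac1\pi\arccos\rho_*-2\epsilon$, and $\epsilon$ is arbitrary.

**Attainment.** Along a subsequence, choose centered $\phi$ with $\|\phi\|_2\le1$, $\operatorname{Inf}(\phi)\to0$ and $\|T^*\phi\|_2\to\rho_*$. We show that every such sequence has a Gaussian posterior.

Split $\Theta(Z)$ into its mean, its linear part $c\cdot Z$, and its higher Hermite part $\Theta_2$. Conditioning on $U$ keeps these parts orthogonal, and multiplies the norms of the last two by at most $\rho_*$ and $\rho_*^2$. By (16) and (17), for small $\epsilon$,
$$(\rho_*-2\epsilon)^2\le\epsilon^2+\rho_*^2\|\Theta(Z)\|_2^2-\rho_*^2(1-\rho_*^2)\|\Theta_2\|_2^2 .$$
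Since $\|\Theta(Z)\|_2\le1+\epsilon$, we get $\|\Theta_2\|_2^2=O(\epsilon)$ and $\|\Theta(Z)\|_2^2\ge1-O(\epsilon)$.

It follows that $\|\phi-u\|_2^2=\|\phi\|_2^2-\|u\|_2^2=O(\epsilon)$ for large $n$. As $F$ has bounded fourth moments, also $\|\Theta(F)-c\cdot F\|_2^2=O(\epsilon)$. So $\phi$ is within $O(\sqrt\epsilon)$ of the regular sequence $c\cdot F$.

This holds for every $\epsilon$, along a further subsequence of any subsequence. Hence $\|\phi\|_2\to1$, and $\phi$ has a Gaussian posterior by Lemma 6. By Lemma 1, $P_{\rm opt}(\operatorname{sign}\phi)\to\frac1\pi\arccos\rho_*$.

Asymptotic normality of $\phi$ shows that this rule is asymptotically balanced. User $i$ can be pivotal only if $|\phi|\le2|D_i\phi|$. So for every $\delta>0$,
$$\operatorname{Inf}(\operatorname{sign}\phi)\le\mathbb P(|\phi|\le\delta)+4\operatorname{Inf}(\phi)/\delta^2,$$
and the influences tend to zero. This proves (a).

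**Transitive networks.** We use a monotone eigenfunction argument, as in [25]. On centered functions, $TT^*$ is positive semidefinite with top eigenvalue $\rho_n^2\ge\kappa^2$. It preserves increasing functions, by FKG.

Every function is a difference of two increasing ones. So some centered increasing function has a nonzero projection on the top eigenspace, and power iteration shows that this projection is increasing. Average it over the symmetries of the network and over the map $\phi\mapsto-\phi(-\,\cdot)$. A sum of nonconstant increasing functions is nonconstant, so we obtain an odd, increasing, invariant eigenfunction $\phi_n$. Normalize it to $\|\phi_n\|_2=1$.

Now $\phi_n=Tg$ with $g=T^*\phi_n/\rho_n^2$ and $\operatorname{Var}g=\rho_n^{-2}$. By (15) and transitivity, $\operatorname{Inf}(\phi_n)\le\alpha/(\kappa^2n)$. So along any subsequence on which $\rho_n$ converges, its limit is the value of $\rho_*$ for that subsequence. The lower bound and attainment arguments then give (b). ∎

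## IV. Network Examples

On a subcritical transitive network, we have three correlations,
$$\rho_n^{\rm vote}\le\rho_n^{\rm maj}\le\rho_n .$$
The first gap measures the gain from a better detector, and the second the gain from a better rule. We examine both on the graphs of [1], with the same normalizations.

### A. Chain Graph

Let $J_{i,i\pm1}=\theta$, with indices modulo $n$. Then $\mathbb EX_iX_j\le2(\tanh\theta)^{\operatorname{dist}(i,j)}$, so (A) holds. By [1], $P_e^{(n)}$ tends to $\frac1\pi\operatorname{arccot}(\sqrt\alpha\,e^\theta)$, which is the limit of $\frac1\pi\arccos\rho_n^{\rm vote}$.

**Proposition 1.** *In the chain graph, for every $\theta>0$ and $p\in(0,\frac12)$,*
$$\liminf_{n\to\infty}(\rho_n^{\rm maj}-\rho_n^{\rm vote})>0,\qquad\liminf_{n\to\infty}(\rho_n-\rho_n^{\rm maj})>0 .$$
*Thus the MAP detector strictly beats the majority vote, and a balanced monotone rule with vanishing influences is strictly easier to detect than majority.*

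*Proof.* Let $g=T^*S$. Since $T$ is a contraction,
$$\big((\rho_n^{\rm maj})^2-(\rho_n^{\rm vote})^2\big)\|S\|_2^2=\min_c\Big\|g-c\sum_iY_i\Big\|_2^2\ge\min_c\|Tg-cS\|_2^2 .$$
Since $0\preceq\rho_n^2I-TT^*\preceq I$ on centered functions,
$$\big(\rho_n^2-(\rho_n^{\rm maj})^2\big)\|S\|_2^2\ge\|Tg-\rho_n^2S\|_2^2 .$$
So it suffices to show that $\min_c\|Tg-cS\|_2^2$ is at least a constant times $n$.

The function $g(y)$ is the derivative at $\eta=0$ of the log partition function with field $\lambda y+\eta\mathbf 1$. As a function of $y_0$, this partition function is proportional to $\cosh(\lambda y_0+A(\eta))$, where $A(\eta)$ is the rest of the effective field at site $0$. Hence
$$D_0g=\kappa\,\frac{1-\tanh^2A(0)}{1-\kappa^2\tanh^2A(0)}\,A'(0).\tag{18}$$

The map $L(z)=\operatorname{artanh}(\tanh\theta\tanh z)$ is a strict contraction. So as $n\to\infty$, $A(\eta)$ converges to $\eta+a_+(\eta)+a_-(\eta)$, uniformly in $y$ and $|\eta|\le1$, where
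$$a_\pm(\eta)=L\big(\eta+\lambda y_{\pm1}+L(\eta+\lambda y_{\pm2}+\cdots)\big).$$
The derivatives also converge uniformly. Indeed, $(\tanh A)'$ is a sum of covariances, each of which converges uniformly, and (2) dominates them by a geometric series. Thus $D_0g$ converges uniformly to a continuous function $q$ on $\{-1,1\}^{\mathbb Z\setminus\{0\}}$.

For $y\equiv1$, the limit of $A(0)$ is positive. Flipping all measurements left of the origin makes it zero, and leaves the limit of $A'(0)$, which is at least $1$, unchanged. By (18), $q$ is not constant. The operator $T$ multiplies each Walsh coefficient by a power of $\kappa$, so $Tq$ is also continuous and not constant.

Consequently there are $\delta>0$ and two fixed cylinder events, not involving site $0$, with the following property. For large $n$ and every $c$, the function $D_0(Tg-cS)=\kappa TD_0g-c$ has constant sign and absolute value at least $\delta$ on one of them. Call that event $\mathcal C$, and put $\omega_0=\mathbf 1_{\mathcal C}\,(X_0-t_0)$. Then
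$$\big|\mathbb E\,\omega_0(Tg-cS)\big|=\big|\mathbb E\,\mathbf 1_{\mathcal C}(1-t_0^2)D_0(Tg-cS)\big|\ge\delta'>0 .$$
The sum of the $n$ translates of $\omega_0$ is centered, and has variance $O(n)$ by Lemma 3. Its inner product with $Tg-cS$ has absolute value at least $\delta'n$. Cauchy–Schwarz completes the proof. ∎

### B. Complete Graph

Let $J_{ij}=2\theta/n$ for $i\ne j$, so that the prior is proportional to $e^{\theta S^2/n}$.

**Proposition 2.** *In the complete graph with $0\le\theta<\frac12$,*
$$P_*=\frac1\pi\operatorname{arccot}\sqrt{\frac{\alpha}{1-2\theta}},$$
*and the majority rule with the majority vote detector attains it.*

*Proof.* The susceptibility equals $\mathbb ES^2/n$. It is bounded because $S/\sqrt n$ is sub-Gaussian with parameter $1$ under the uniform law and $\theta<\frac12$. So (A) holds.

The function $\phi_n$ in Theorem 3(b) is an odd increasing function of $S$, so $f_n$ is the majority. Likewise $\mathbb E[\operatorname{sign}S\mid Y]$ is an odd increasing function of $\sum_iY_i$, so the majority vote is a MAP detector. Its limiting error was computed in [1, Proposition 3]. ∎

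## V. Conclusion

For networks with bounded total strength per user and no external influence, the transition between accurate and inaccurate majority detection is the same for the majority vote and the optimal detector. In regimes (A) and (B), the posterior of the vote count is asymptotically Gaussian, which gives the exact Bayes error. In regime (A), the same Gaussian description covers every low-influence rule and identifies the best one. The error found in [1] is therefore a fundamental limit on the subcritical complete graph. On the chain, it can be lowered by changing the detector, and lowered again by changing the rule.

Two questions remain. Without external influence and with unbounded susceptibility, we have only the comparison of Theorem 1 and no posterior central limit theorem. Also, the proof of Theorem 3 uses compactness and gives no rate of convergence.

## References

[1] T. Tong and R. Negi, "Asymptotic performance analysis of majority sentiment detection in online social networks," arXiv:1611.04654, 2016.

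[2] T. Tong and R. Negi, "Supermajority sentiment detection with external influence in large social networks," arXiv:1710.02882, 2017.

[3] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[4] E. Mossel, "Gaussian bounds for noise correlation of functions," *Geom. Funct. Anal.*, vol. 19, 2010.

[5] F. Koehler, N. Lifshitz, D. Minzer, and E. Mossel, "Influences in mixing measures," arXiv:2307.07625, 2023.

[6] Z. Chen, Z. Chen, and X. Zhang, "Discrete isoperimetric inequalities via curvature," arXiv:2609.24687, 2026.

[7] G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan, "Low-degree learning from localization schemes," arXiv:2604.06109, 2026.

[8] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Comm. Math. Phys.*, vol. 74, 1980.

[9] E. Bolthausen, "On the central limit theorem for stationary mixing random fields," *Ann. Probab.*, vol. 10, 1982.

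[10] H. Künsch, "Decay of correlations under Dobrushin's uniqueness condition and its applications," *Comm. Math. Phys.*, vol. 84, 1982.

[11] S. Lee, N. Deb, and S. Mukherjee, "Fluctuations in random field Ising models," preprint, 2025.

[12] H. Duminil-Copin and V. Tassion, "A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model," *Comm. Math. Phys.*, vol. 343, 2016.

[13] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*. Cambridge Univ. Press, 2017.

[14] R. B. Griffiths, C. A. Hurst, and S. Sherman, "Concavity of magnetization of an Ising ferromagnet in a positive external field," *J. Math. Phys.*, vol. 11, 1970.

[15] J. Ding, J. Song, and R. Sun, "A new correlation inequality for Ising models with external fields," *Probab. Theory Related Fields*, vol. 186, 2023.

[16] J. L. Lebowitz and O. Penrose, "Analytic and clustering properties of thermodynamic functions and distribution functions for classical lattice and continuum systems," *Comm. Math. Phys.*, vol. 11, 1968.

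[17] R. Bauerschmidt and B. Dagallier, "Log-Sobolev inequality for near critical Ising models," *Comm. Pure Appl. Math.*, vol. 77, 2024.

[18] Y. Chen and R. Eldan, "Localization schemes: a framework for proving mixing bounds for Markov chains," in *Proc. FOCS*, 2022.

[19] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

[20] Y.-H. Kim and E. Milman, "A generalization of Caffarelli's contraction theorem via (reverse) heat flow," *Math. Ann.*, vol. 354, 2012.

[21] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[22] A. De and R. A. Servedio, "Efficient deterministic approximate counting for low-degree polynomial threshold functions," in *Proc. STOC*, 2014.

[23] I. Nourdin, G. Peccati, and G. Reinert, "Second order Poincaré inequalities and CLTs on Wiener space," *J. Funct. Anal.*, vol. 257, 2009.

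[24] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, vol. 70, 1985.

[25] Ş. Nacu, "Glauber dynamics on the cycle is monotone," *Probab. Theory Related Fields*, vol. 127, 2003.
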